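# AN EXACT ALGORITHM FOR PRICE EQUILIBRIA ON GENERALIZED NETWORKS WITH CONCORDANT LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a generalized network linear program, one multiplier on each arc governs both the flow delivered and the relation between the prices at its ends. Taxes, commissions and interest separate these two roles, and the resulting equilibrium problem has no objective function. We give each arc a finite capacity, a positive flow multiplier, and a separate increasing price map, possibly nonlinear. We assume that (A) the price maps and their inverses are $\Gamma$-Lipschitz, and (B) around every loop that loses flow, the Lipschitz constants have product at most $1-\delta$.

Under these assumptions, a feasible network with $n$ nodes and $m$ arcs has a least equilibrium price vector. We compute it exactly, with an equilibrium flow, in $O((m+n)^2n^7\delta^{-2}\log^2(2\Gamma/\delta))$ operations. An operation is an arithmetic step, a comparison, an evaluation of a price map or its inverse, or the solution of a one-variable loop equation. Loop equations never arise when flow is conserved, and they are linear when the maps are affine. The count is independent of supplies, capacities, costs and flow multipliers. For conserved flows with bounded ad valorem price factors, the algorithm is strongly polynomial. Without (B), deciding whether some equilibrium keeps a given price below a given bound is NP-hard.

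## 1. INTRODUCTION

Elam, Glover and Klingman [6] showed that the simplex method for generalized networks with positive multipliers can be made *uniformly converging*: during degenerate pivots, all node potentials move in one direction. They closed by asking how far this property extends. Within linear programming, Orlin [11] later identified their rule with the lexicographic rule.

Uniform movement of potentials is, however, a measure of progress that needs no objective function. Moreover, the loop factor condition of [6] does two jobs. It fixes the signs of flow changes, and it fixes the direction of potential changes. This suggests letting flows and prices obey different laws on each arc, and requiring only that the two laws agree in direction around loops. The purpose of this paper is to solve such networks exactly.

For conserved flows, the model is a capacitated form of the equilibrium flow problem of Galichon, Samuelson and Vernet [9], who prove that equilibria exist. Its unit supply case is the matching market of Demange and Gale [5]. For matching markets there is an inductive construction for general utilities [1]. For piecewise linear utilities there are an approximation scheme [2] and a polynomial algorithm [3]. When the flow and price multipliers coincide, the model is the minimum cost generalized flow problem, which has a strongly polynomial algorithm [4].

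The closest algorithmic work concerns fixed points. Approximate fixed points of nonexpansive maps can now be found in polynomial time in the $\ell_1$ norm [15], in every fixed $\ell_p$ norm [16], and in the $\ell_\infty$ norm (see [8]). With conserved flows, a smoothed price adjustment step is $\ell_1$-nonexpansive, so we claim no novelty for approximate equilibria in that case. Those running times grow with the number of digits required.

Under assumptions (A) and (B), the algorithm developed here differs from that approach in three ways: (1) it returns an exact equilibrium, even for nonlinear price maps; (2) its operation count depends on the data only through $\Gamma$ and $\delta$; and (3) it admits flow multipliers of arbitrary size and uses no norm in which an adjustment step is nonexpansive.

Several ingredients are borrowed. Mirror arcs, predecessor paths and quasi-tree bases follow [6], and the perturbation is of the kind studied in [11]. The inner procedure is a relative of the push and relabel methods of [10, 13]. Solving a coarse model and restoring detail selectively is also the plan of Fan and Kim's algorithm for ARRIVAL [7]. The outer loop follows Tardos [12] in using an approximate solution to settle one constraint at a time.

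## 2. PROBLEM STATEMENT

A directed graph has $n$ nodes and $m$ arcs. Parallel arcs are allowed, and we write $M=m+n$. Node $v$ has a real supply $s_v$. Arc $e=(i,j)$, with $i\ne j$, has

- a finite capacity $u_e>0$,
- a flow multiplier $a_e>0$, and
- a *price map* $G_e$, an increasing bijection of the real line.

The value $G_e(t)$ is what a shipper can pay for one unit at $i$ when the price at $j$ is $t$.

A *flow* is a vector $x$ with $0\le x\le u$. Its *surplus* at $v$ is

$$y_v=s_v+\sum_{e\text{ into }v}a_ex_e-\sum_{e\text{ out of }v}x_e .$$

An *equilibrium* is a flow $x$ and a price vector $\pi$ such that

$$y_v\ge0,\qquad \pi_v\ge 0,\qquad \pi_vy_v=0\qquad\text{for each node } v, \tag{1}$$

$$G_e(\pi_j)>\pi_i\Rightarrow x_e=u_e,\qquad G_e(\pi_j)<\pi_i\Rightarrow x_e=0\qquad\text{for each arc } e=(i,j). \tag{2}$$

If $G_e(t)=a_et-c_e$, these are the optimality conditions for minimizing $c^Tx$ subject to $y\ge0$. If $a_e=1$ and $G_e(t)=(1-r_e)t-c_e$, they describe trade with freight costs $c_e$ and ad valorem tax rates $r_e<1$.

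We assume throughout that the network is *feasible*, meaning that some flow has $y\ge0$. This is a linear system with at most two nonzeros per column, and it can be tested in strongly polynomial time [14].

## 3. BACKGROUND

The *mirror* $\bar e$ of $e=(i,j)$ runs from $j$ to $i$. It has multiplier $1/a_e$, price map $G_e^{-1}$, and flow $x_{\bar e}=-a_ex_e\in[-a_eu_e,0]$. The mirror of $\bar e$ is $e$. We call original and mirror arcs *oriented arcs*.

Raising the flow on an oriented arc $f=(i,j)$ by $\phi$ lowers $y_i$ by $\phi$ and raises $y_j$ by $a_f\phi$. The arc is *open* if its flow is below its upper bound. Condition (2) is then equivalent to

$$G_f(\pi_j)\le\pi_i\qquad\text{for every open oriented arc } f=(i,j). \tag{3}$$

A *loop* is a simple directed cycle $C$ of oriented arcs. Its gain $a(C)$ is the product of its multipliers, and it is *lossy* if $a(C)<1$. Lossy loops are the mirrors of the loops admitted in the strongly convergent bases of [6].

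Except in Section 7, we are given $\Gamma\ge1$ and $0<\delta\le1$ for which the following hold.

**(A) Bounded slopes.** For each oriented arc $f$, the map $G_f$ has a Lipschitz constant $\sigma_f\le\Gamma$.

**(B) Concordant loops.** Every lossy loop $C$ satisfies $\prod_{f\in C}\sigma_f\le1-\delta$.

If all $a_e=1$, there are no lossy loops and (B) holds with $\delta=1$.

For a lossy loop with consecutive arcs $f_1,\dots,f_k$, the *loop equation* is

$$t=G_{f_1}\circ\dots\circ G_{f_k}(t).$$

It has a unique solution, since (B) makes the right side a contraction. An *operation* is an arithmetic step, a comparison, an evaluation of some $G_f$, or the solution of a loop equation.

We will use the constants

$$\kappa=\frac{\delta}{2n},\qquad \Lambda=\frac{10\,n\,\Gamma^n}{\delta}.$$

To remove degeneracy, we add a formal positive infinitesimal $\varepsilon$ to every supply. Flows and surpluses become expressions $\alpha+\beta\varepsilon$ with real $\alpha,\beta$, ordered lexicographically. They are only added, compared and multiplied by reals. Capacities and prices remain real.

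From now on, surpluses refer to this perturbed problem unless stated otherwise. Setting $\varepsilon=0$ in one of its equilibria gives an equilibrium of the original problem, because no arc becomes open and no surplus becomes positive.

## 4. BASIS

### 4.1 Basis Structure

A *predecessor path* from $v$ is a simple directed path of oriented arcs starting at $v$, possibly empty. It either stops at an *end node*, or continues around a lossy loop that meets the path only at its last node.

For flows $x,x'$ with surpluses $y,y'$, let $H(x,x')$ be the set of oriented arcs $f$ such that $f$ is open at $x$ and $\bar f$ is open at $x'$.*Remark 1:* Let $H$ be a set of oriented arcs containing every $f$ with $x'_f>x_f$. Let $S$ be a nonempty node set such that no arc of $H$ leaves $S$ and no lossy loop of $H$ lies in $S$. Then there are real weights $\lambda$, positive on $S$ and zero elsewhere, with $a_f\lambda_j\ge\lambda_i$ for all $f=(i,j)\in H$. Consequently

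$$\sum_v\lambda_v(y'_v-y_v)=\sum_{f=(i,j):\;x'_f>x_f}(x'_f-x_f)(a_f\lambda_j-\lambda_i)\ \ge 0. \tag{4}$$

*Proof:* For $i\in S$, let $\lambda_i$ be the least product of multipliers along a walk in $H$ that starts at $i$, the empty walk included. Such walks stay in $S$. Deleting a loop from one does not increase its product, so the minimum exists and is positive.

The inequality $\lambda_i\le a_f\lambda_j$ follows for $i\in S$, and it is trivial for $i\notin S$. The identity in (4) follows from the definition of surplus. ∎

*Remark 2:* For any flows $x,x'$, every node has a predecessor path in $H(x,x')$ whose end node $z$, if it has one, satisfies $y'_z>0$ or $y_z<0$.

*Proof:* Suppose $v$ has no such path, and let $S$ be the set reachable from $v$ in $H(x,x')$. Then Remark 1 applies, and $y'\le0\le y$ on $S$. Hence $y=0$ on $S$, and every term on the right of (4) is zero.

Let $e=(i,j)$ be an original arc with $a_e\lambda_j\neq\lambda_i$. Since those terms vanish, $x_e=x'_e$. This value cannot lie strictly between the bounds, for then both $e$ and $\bar e$ would belong to $H(x,x')$, forcing $a_e\lambda_j=\lambda_i$. So $x_e\in\{0,u_e\}$, and in particular $x_e$ is real. But

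$$0=\sum_v\lambda_vy_v=\sum_v\lambda_vs_v+\varepsilon\sum_v\lambda_v+\sum_{e=(i,j)}(a_e\lambda_j-\lambda_i)x_e ,$$

and the coefficient of $\varepsilon$ on the right is positive. This is a contradiction. ∎

### 4.2 Transmission of Errors

*Remark 3:* Let $\tau\ge0$, and attach numbers $\alpha_i\ge0$ to the nodes of a predecessor path from $v$. Suppose that

$$\alpha_i\le(1+\kappa)\sigma_f\,\alpha_j+\Gamma\tau$$

on each of its arcs $f=(i,j)$, and that $\alpha_z\le\tau$ at its end node $z$, if it has one. Then $\alpha_v\le\Lambda\tau$.

*Proof:* We have $(1+\kappa)^n\le(1-\delta/2)^{-1}\le2$. Along $r\le n$ consecutive arcs leading from $i$ to $j$, substitution therefore gives

$$\alpha_i\le(1+\kappa)^r\Big(\prod\sigma_f\Big)\alpha_j+2r\Gamma^r\tau. \tag{5}$$

If there is an end node, then $r\le n-1$ and $\alpha_v\le2n\Gamma^n\tau$.

Otherwise the path reaches a loop of $c$ arcs at a node $z$, after $r\le n-c$ arcs. Apply (5) once around the loop. By (B), the coefficient of $\alpha_z$ on the right is at most $(1-\delta)/(1-\delta/2)\le1-\delta/2$. Hence $\alpha_z\le4n\Gamma^c\tau/\delta$. A second use of (5) gives

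$$\alpha_v\le8n\Gamma^n\tau/\delta+2n\Gamma^n\tau\le\Lambda\tau. \qquad∎$$

## 5. THE NEW ALGORITHM

The algorithm has three layers. A *sweep* solves the problem on a coarse price grid. *Refinement* decides where the grid must be made finer. The *exact algorithm* uses refinement to discard constraints that are not tight.

### 5.1 A Uniformly Converging Sweep

Give each node $v$ a price range $[L_v,U_v]$, with $L_v\ge0$, divided into at most $K$ consecutive closed intervals called *cells*.

A *cell solution* consists of a flow $x$ and one cell $[\ell_v,h_v]$ for each node, such that

$$G_f(\ell_j)\le h_i\qquad\text{for every open } f=(i,j), \tag{6}$$

$$y_v>0\Rightarrow\ell_v=L_v,\qquad y_v<0\Rightarrow h_v=U_v. \tag{7}$$

Call $f=(i,j)$ *profitable* if it is open and $G_f(\ell_j)>\ell_i$. This strict inequality cannot hold for both an arc and its mirror.

**The Sweep**

1. Put every node in its highest cell. For each original arc $e=(i,j)$, set $x_e=u_e$ if $G_e(\ell_j)>\ell_i$, and set $x_e=0$ otherwise.

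2. Choose $v$ with $y_v>0$ and $\ell_v>L_v$. If there is none, stop.

3. If no profitable arc leaves $v$, move $v$ to its next lower cell and return to instruction 2.

4. Otherwise follow profitable arcs from $v$ until a node repeats, or until no profitable arc leaves the current node. Call the last node $z$.

   - (a) If no node repeats, send $\phi$ from $v$ along the path to $z$.
   - (b) If a lossy loop $C$ is formed, send $\phi$ from $v$ along the path to $z$. If $\phi'$ arrives there, also send $\phi'/(1-a(C))$ from $z$ around $C$. Only $y_v$ changes.
   - (c) If a loop with $a(C)\ge1$ is formed, send $\phi$ from $z$ around $C$. Only $y_z$ can change, and it does not fall.

   Take $\phi$ as large as the arc bounds allow, subject to $\phi\le y_v$ in cases (a) and (b). Return to instruction 2.

Prices move in only one direction, which here is downward.

**Theorem 1:** The sweep finds a cell solution in $O(nMK)$ operations, for any positive flow multipliers and increasing price maps.

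*Proof:* Initially no arc is profitable, so (6) holds. Instruction 4 opens only mirrors of profitable arcs, and these satisfy (6) and are not profitable.

When $v$ is lowered, its new $h_v$ is its old $\ell_v$. Since no profitable arc left $v$, condition (6) persists on the arcs leaving $v$. It persists on the arcs entering $v$ by monotonicity.

No step makes a nonnegative surplus negative. A node with negative surplus has therefore never been lowered. Together with the stopping rule, this gives (7).

There are at most $nK$ lowerings. An arc becomes profitable only when its tail is lowered, so at most $2mK$ executions of instruction 4 bring an arc to its upper bound.

Every other execution reduces $y_v$ to zero. To bound these, count the nodes that have both positive surplus and a profitable outgoing arc. This count starts at zero, and each such execution decreases it by one. Any other step increases it by at most one. Thus there are $O(MK)$ steps in all.

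Keep a list of the profitable arcs leaving each node. Instruction 4 then takes $O(n)$ operations, and a lowering takes time proportional to the degree of the node. ∎

### 5.2 The Least Equilibrium

**Theorem 2:** Under (A) and (B), the perturbed problem of a feasible network has an equilibrium $(x^*,\pi^*)$. Every equilibrium price vector $\pi'$ of the original problem satisfies $\pi^*\le\pi'$.

*Proof:* Let $x^0$ be a feasible flow, and let $g=\max_f|G_f(0)|$. Run the sweep on the ranges $[0,\Lambda(g+1)+2]$ with cells of width at most $\tau\le1$, obtaining $(x,\ell,h)$.

If $f=(i,j)\in H(x^0,x)$, then (6) applied to $\bar f$ gives

$$\ell_i\le G_f(h_j)\le\sigma_f\ell_j+\Gamma(g+1).$$

The end nodes supplied by Remark 2 for $H(x^0,x)$ have $y_z>0$, and hence $\ell_z=0$. By Remark 3, $\ell_v\le\Lambda(g+1)$ for all $v$. So no node is in its highest cell, and $y\ge0$.

Now let $\tau\to0$. Pass to a subsequence along which $\ell$ converges, the set of open arcs is constant, and the set of nodes with positive surplus is constant. The limit $\pi^*$, together with any flow $x^*$ of this subsequence, satisfies (1) and (3).

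Next let $(x',\pi')$ be an equilibrium of the original problem. Put $D=\pi^*-\pi'$, and suppose that $S=\{v:D_v>0\}$ is nonempty. Let $H=\{f:x^*_f>x'_f\}$. For $f=(i,j)\in H$, the two equilibrium conditions give

$$D_i\le G_f(\pi^*_j)-G_f(\pi'_j).$$

Thus $i\in S$ implies both $j\in S$ and $D_i\le\sigma_fD_j$. By (B), no lossy loop of $H$ lies in $S$.

Remark 1 now gives $\sum_v\lambda_v(y^*_v-y'_v)\ge0$. On $S$, however, $y^*_v=0$ because $\pi^*_v>0$, while the perturbed surplus $y'_v$ is at least $\varepsilon$. This is a contradiction. ∎

In particular, $\pi^*$ is unique, and it is the least equilibrium price vector of the original problem.

### 5.3 Selective Refinement

For a cell solution, let $w_v=h_v-\ell_v$, and let $d_v$ be the distance from $\pi^*_v$ to $[\ell_v,h_v]$.

Errors can grow exponentially along a path, so most of the selected cells may be far from the true prices. The next remark shows that such an error must originate in a cell that is close to its true price, relative to its own width.

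*Remark 4:* Suppose $L\le\pi^*\le U$. If a cell solution has $w_v\le\tau+\kappa d_v$ for every $v$, then $d_v\le\Lambda\tau$ for every $v$.

*Proof:* Put $\alpha_v=(\pi^*_v-h_v)^+$ and $\beta_v=(\ell_v-\pi^*_v)^+$, so that $d_v=\max(\alpha_v,\beta_v)$.

For $f=(i,j)\in H(x,x^*)$ we have $h_i\ge G_f(\ell_j)$ and $\pi^*_i\le G_f(\pi^*_j)$. Hence $\alpha_i\le\sigma_f(\pi^*_j-\ell_j)^+$. If $\pi^*_j>\ell_j$, then $d_j=\alpha_j$, and

$$\pi^*_j-\ell_j\le\alpha_j+w_j\le(1+\kappa)\alpha_j+\tau .$$

So $\alpha$ satisfies the arc inequality of Remark 3.

An end node $z$ supplied by Remark 2 has either $y^*_z>0$, so that $\pi^*_z=0$, or $y_z<0$, so that $h_z=U_z$. In both cases $\alpha_z=0$. Therefore $\alpha_v\le\Lambda\tau$ for all $v$.

For $f=(i,j)\in H(x^*,x)$ we have $\ell_i\le G_f(h_j)$ and $\pi^*_i\ge G_f(\pi^*_j)$. In the same way,

$$\beta_i\le\sigma_f(h_j-\pi^*_j)^+\le\sigma_f\big((1+\kappa)\beta_j+\tau\big).$$

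An end node now has $y_z>0$, so $\ell_z=L_z$ and $\beta_z=0$. Therefore $\beta_v\le\Lambda\tau$ for all $v$. ∎

**Refine$(p,R,\eta)$.** The input must satisfy $\|p-\pi^*\|_\infty\le R$ and $0<\eta\le R$.

1. Set $\tau=\eta/(2\Lambda^2)$, $L_v=\max(0,p_v-R)$ and $U_v=L_v+2R$. Start with one cell per node.
2. Run a fresh sweep on the current cells.
3. If every selected cell has width at most $\Lambda\tau$, return the cell solution.
4. Otherwise bisect every selected cell of width greater than $\tau$, and return to instruction 2.

**Theorem 3:** Under (A) and (B), Refine returns a cell solution with $\|\ell-\pi^*\|_\infty\le\eta$ and $\|h-\pi^*\|_\infty\le\eta$. It makes at most

$$K=1+\frac{6n^2}{\delta}\left\lceil\log_2\frac{2R}{\tau}\right\rceil$$

sweeps and uses $O(nMK^2)$ operations.

*Proof:* The ranges contain $\pi^*$. At termination, Remark 4 with $\Lambda\tau$ in place of $\tau$ gives $d_v\le\Lambda^2\tau$. Hence $d_v+w_v\le2\Lambda^2\tau=\eta$.

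Consider a sweep after which the procedure does not stop. If $w_v\le\tau+\kappa d_v$ held for all $v$, Remark 4 would give $w_v\le\tau+\kappa\Lambda\tau\le\Lambda\tau$ for all $v$, and the procedure would stop. So some node has

$$w_v>\tau\qquad\text{and}\qquad d_v<w_v/\kappa. \tag{8}$$

Charge the sweep to the selected cell of that node. This cell is then bisected, so it is never charged again.

Fix a node $v$ and a width $w$. The cells of that width satisfying (8) have disjoint interiors and lie in a fixed interval of length $2w/\kappa+2w$ about $\pi^*_v$. There are at most $2/\kappa+2\le6n/\delta$ of them.

Only $\lceil\log_2(2R/\tau)\rceil$ possible widths exceed $\tau$. Summing over nodes and widths bounds the number of sweeps by $K$. Each bisection step adds at most one cell per node, so no node ever has more than $K$ cells. Theorem 1 completes the count. ∎

The procedure never learns which of its bisections was the useful one, and it does not need to.

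### 5.4 Exact Convergence

Call the nodes and original arcs *elements*. At a price vector $p$, the *residual* of node $v$ is $|p_v|$. The residual of arc $e=(i,j)$ is

$$\max\big(\,|G_e(p_j)-p_i|,\ |G_e^{-1}(p_i)-p_j|\,\big).$$

Replacing $p$ by $q$ changes any residual by at most $2\Gamma\|p-q\|_\infty$. An element is *tight* if its residual at $\pi^*$ is zero.

A set $\mathcal E$ of elements *spans* if every node has a predecessor path whose arcs (up to mirroring) and end node, if any, belong to $\mathcal E$.

*Remark 5:* The tight elements span.

*Proof:* Apply Remark 2 with $x=x'=x^*$. The arcs of $H(x^*,x^*)$ are open in both directions, so they are tight by (3). The end nodes have positive surplus, so their prices are zero. ∎

*Remark 6:* Given a spanning set $\mathcal E$, we can find in $O(M)$ operations a spanning subset $B\subseteq\mathcal E$ and a vector $p$ at which every element of $B$ has residual zero.

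*Proof:* Take a spanning tree of each connected component formed by the arcs of $\mathcal E$. If the component contains a node of $\mathcal E$, root the tree there and give that node price zero.

Otherwise the component contains a lossy loop. Gains are multiplicative over the fundamental cycles of the tree, so some fundamental cycle has gain different from 1. It is found by computing products of multipliers along the tree. Add its nontree arc to form a quasi-tree, orient the cycle to be lossy, and solve its loop equation.

In either case, orient the remaining arcs toward the root or loop, and compute their prices from $p_i=G_f(p_j)$. ∎

*Remark 7:* If every element of a spanning set has residual zero at $p$ and residual at most $r$ at $q$, then $\|p-q\|_\infty\le\Lambda r$.

*Proof:* The numbers $\alpha_v=|p_v-q_v|$ satisfy $\alpha_i\le\sigma_f\alpha_j+r$ on the arcs of the set, in both orientations. They satisfy $\alpha_z\le r$ on its nodes. Apply Remark 3. ∎

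**The Exact Algorithm**

1. Let $\mathcal E$ be the set of all elements.

2. Compute $B$ and $p$ by Remark 6. Let $\rho$ be the largest residual at $p$ of an element of $\mathcal E$. If $\rho=0$, go to instruction 4.

3. Set $\eta=\rho/(16\Gamma^2\Lambda)$ and call Refine$(p,\Lambda\rho,\eta)$, obtaining $(x,\ell,h)$. Delete from $\mathcal E$ every element whose residual at $\ell$ exceeds $2\Gamma\eta$. Return to instruction 2.

4. Let $R$ be the least positive number among all $p_v$ and all $|G_f(p_j)-p_i|$, where $f=(i,j)$ ranges over the oriented arcs. Take $R=1$ if none is positive. Call Refine$(p,R,R/(4\Gamma))$. Output $p$ and the resulting flow with $\varepsilon=0$.

Refine always works on the whole network. The set $\mathcal E$ serves only to choose the center and radius of the search.

**Theorem 4:** For a feasible network satisfying (A) and (B), the exact algorithm outputs an equilibrium whose price vector is the least equilibrium price vector. It uses

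$$O\big(M^2n^5\delta^{-2}\log^2\Lambda\big)=O\big(M^2n^7\delta^{-2}\log^2(2\Gamma/\delta)\big)$$

operations, of which $O(nM)$ are solutions of loop equations.

*Proof:* We show by induction that $\mathcal E$ contains all tight elements. Suppose this holds at instruction 2. Then $\mathcal E$ spans, by Remark 5. The tight elements have residual zero at $\pi^*$ and at most $\rho$ at $p$, so Remark 7 gives

$$\|p-\pi^*\|_\infty\le\Lambda\rho. \tag{9}$$

The call in instruction 3 is therefore legitimate. A tight element has residual at most $2\Gamma\eta$ at $\ell$, so it is not deleted.

Next we show that each execution of instruction 3 deletes an element. If it did not, every element of $\mathcal E$ would have residual at most $4\Gamma\eta$ at $\pi^*$. Remark 7 applied to $B$ would give $\|p-\pi^*\|_\infty\le4\Gamma\Lambda\eta$. It would follow that

$$\rho\le4\Gamma\eta+8\Gamma^2\Lambda\eta\le12\Gamma^2\Lambda\eta<\rho ,$$

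which is impossible. So instruction 4 is reached after at most $M$ executions of instruction 3. At that point $p=\pi^*$, by (9).

Let $(x,\ell,h)$ be the final cell solution. For an open arc $f=(i,j)$, condition (6) and Theorem 3 give

$$G_f(p_j)-p_i\le2\Gamma\cdot\frac{R}{4\Gamma}<R .$$

By the choice of $R$, the left side is at most zero. This is (3).

Since $U_v\ge p_v+R>h_v$, condition (7) gives $y_v\ge0$. If $p_v>0$, then $p_v\ge R$ and $L_v=p_v-R<\ell_v$, so $y_v=0$. Thus (1) holds, and the output is an equilibrium.

In every call of Refine, $2R/\tau\le64\Gamma^2\Lambda^4$. Hence $K=O(n^2\delta^{-1}\log\Lambda)$. There are at most $M+1$ calls, and Theorem 3 gives the stated total. Each execution of instruction 2 solves at most $n$ loop equations. ∎

## 6. COMPUTATIONAL CONSEQUENCES

For affine price maps, loop equations are linear, and the algorithm needs only arithmetic and comparisons.

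If the data are also rational, all intermediate numbers have length polynomial in the input length and $1/\delta$. Each vector $p$ is computed afresh from the data, and each cell endpoint comes from polynomially many bisections. Within a sweep, each flow change multiplies a common denominator by an integer of polynomial length, and increases the largest coefficient by at most a factor of polynomial length.

**Corollary 1:** Suppose that all $a_e=1$, that the network is feasible, and that (A) holds. Then the least equilibrium prices and an equilibrium flow can be computed exactly with $O(M^2n^7\log^2 2\Gamma)$ arithmetic steps, comparisons, and evaluations of the price maps and their inverses. For affine maps whose slopes lie between $2^{-P(M)}$ and $2^{P(M)}$, with $P$ a fixed polynomial, the algorithm is strongly polynomial.

*Proof:* There are no lossy loops, so Theorem 4 applies with $\delta=1$ and no loop equation arises. ∎

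The first statement requires no convexity, smoothness or piecewise linearity. For piecewise linear maps, the number of evaluations does not depend on the number of pieces.

**Corollary 2:** Consider the uncapacitated problem of [9], with conserved flows and supplies summing to zero. Suppose it is feasible and satisfies (A). Suppose also, as in [9], that the composite price map around every directed cycle of original arcs lies strictly below the identity. Then an exact equilibrium can be computed within the bound of Corollary 1.

*Proof:* Give every arc a capacity exceeding the total positive supply. An acyclic feasible flow respects these capacities. Compute an equilibrium. Its unperturbed surpluses are nonnegative and sum to zero, so they vanish.

By flow decomposition, a saturated arc would lie on a directed cycle carrying positive flow. Every arc of that cycle would have $\pi_i\le G_e(\pi_j)$, contrary to the hypothesis. So no arc is saturated, and the capacities can be removed. ∎

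Assumption (B) also covers networks with losses that are not of linear programming form. Let arc $e$ take an integer number $k_e\ge0$ of periods. Suppose a fraction $\alpha\in(0,1)$ of the goods survives each period, and receipts are discounted by $\gamma\in(0,1)$ per period. Then

$$a_e=\alpha^{k_e},\qquad G_e(t)=(\alpha\gamma)^{k_e}t-c_e .$$

A lossy loop has positive net duration, so (B) holds with $\delta=1-\alpha\gamma$.

## 7. LIMITS OF GENERALITY

The sweep converges uniformly for all positive multipliers, so one might hope to dispense with (B). Under (B), Theorem 4 tells us whether some equilibrium has a given price below a given bound. Without (B), that question is hard.

**Theorem 5:** For feasible networks with positive flow multipliers and affine price maps satisfying (A) with $\Gamma=2$, it is NP-hard to decide whether some equilibrium has $\pi_v\le b$, for a given node $v$ and number $b$.

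*Proof:* We first simulate minimum and maximum gates, and then encode satisfiability. Surpluses in this proof are unperturbed.

*Gates.* The network has a ground node of supply 2 and one node for each gate. A gate $g$ has one or more inputs $(w,A)$, where $w$ is another node and $A$ is an increasing affine function. Let $J$ be the total number of inputs.

- A *minimum gate* has supply $-2$. For each input it has an arc $(w,g)$ with capacity $1/J$, multiplier $4J$ and price map $A^{-1}$.
- A *maximum gate* has supply $2$. For each input it has an arc $(g,w)$ with capacity $4$, multiplier $1/(4J)$ and price map $A$.

The *load* of an arc is the amount that it moves at its own gate, a number in $[0,4]$. The arc changes the surplus of its input node by at most $1/J$. The ground node therefore has positive surplus and price zero, and it provides constants.

Let $Q_g$ be the total load of the arcs belonging to gate $g$. Then $y_g=\pm(Q_g-2)+\xi_g$ with $|\xi_g|\le1$, where the plus sign applies to minimum gates.

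Consider an equilibrium. At a minimum gate, $y_g\ge0$ gives $Q_g\ge1$, so $\pi_g\ge A(\pi_w)$ for some input. If $\pi_g>0$, then $Q_g\le3$ and none of its arcs is saturated, so $\pi_g\le A(\pi_w)$ for every input.

At a maximum gate, $Q_g\le3$ always holds, so $\pi_g\ge A(\pi_w)$ for every input. If $\pi_g>0$, then $Q_g\ge1$, so equality holds for some input.

Thus each gate price is the positive part of the intended minimum or maximum.

Conversely, take any positive solution of the gate equations, and let each gate use just one arc that attains its minimum or maximum. The equations $Q_g=2\mp\xi_g(Q)$ define a continuous map of the cube $[1,3]^{\text{gates}}$ into itself. A fixed point gives a flow that completes these prices to an equilibrium.

*The circuit.* Take a formula in conjunctive normal form with variables $z_1,\dots,z_k$. Put $C=2^{k+2}$, $t_0=C-2^k$ and $t_1=C+2^k$. Starting from the price $t$ of a distinguished gate, define $P_1=t$, $N_1=C$, and, for $r<k$,

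$$P_{r+1}=\max(P_r,N_r)-2^{k-r-1},\qquad N_{r+1}=\min(P_r,N_r)+2^{k-r-1}.$$

Every pair $P_r,N_r$ has mean $\mu=(t+C)/2$. The differences $D_r=P_r-N_r$ satisfy

$$D_{r+1}=|D_r|-2^{k-r}.$$

Choose $D_k=\pm1$ and work backward using $D_r=\pm(D_{r+1}+2^{k-r})$. This shows that every sign pattern occurs, with $1\le|D_r|\le2^{k-r+1}-1$ for all $r$, at some $t\in[t_0+1,t_1-1]$.

Read $z_r$ as true when $D_r>0$. Represent the literal $z_r$ by $N_r$ and its negation by $P_r$. Let $\psi$ be the maximum, over the clauses, of the minimum of the values representing their literals.

If $\psi<\mu$, the formula is satisfied. At a point $t$ constructed above for a satisfying assignment, $\psi\le\mu-\tfrac12$.

Close the circuit with

$$t=\max\big(t_0,\min(t_1,F(t))\big),\qquad F(t)=2\psi-C+1=t+2(\psi-\mu)+1. \tag{10}$$

Every equilibrium has $t\in[t_0,t_1]$, and on this interval all gate values are positive. The equilibrium values of $t$ are therefore exactly the solutions of (10). At least one solution exists by continuity, so the network is feasible.

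If the formula is unsatisfiable, then $F(t)\ge t+1$ throughout, and the only solution is $t_1$. If it is satisfiable, then $F(t')\le t'$ for some $t'\le t_1-1$, and the intermediate value theorem gives a solution in $[t_0,t']$. Take $b=t_1-1$. All slopes are $1$, $2$ or $\tfrac12$. ∎

Three limitations of Theorem 4 remain. First, its bound depends on $\log\Gamma$, so we have not proved strong polynomiality for unrestricted slopes. Second, it depends on $1/\delta$ rather than $\log(1/\delta)$, so it does not replace linear programming methods when some loop gains are extremely close to, but different from, 1. Third, the sweep uses the positivity of the multipliers. Columns with two entries of the same sign, which marked the boundary in [6], are not treated here.
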